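# Online Convex Optimisation: The Optimal Constant in the Switching Regret for all Segmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimisation with losses in $[0,1]$, given a base algorithm whose static regret over $\Lambda$ trials is at most $\gamma\sqrt{\Lambda}$. Pasteris, Hicks, Mavroudis and Herbster achieve a switching regret of about $(3.41\gamma+13.7)\sum_k\sqrt{\Lambda_k}$ on all segmentations simultaneously, where $\Lambda_k$ is the length of the $k$-th segment. We determine the best possible coefficient up to an additive absolute constant: for large $\gamma$ it is $\gamma+\sqrt{\tfrac32\ln\gamma}+\mathcal{O}(1)$. Ignorance of the segmentation therefore costs nothing to first order, and the second-order term cannot in general be avoided by any algorithm. For prediction with $N$ experts we obtain the smaller coefficient $\sqrt{\ln(N)/2}+7$. Our algorithm can also be made strongly adaptive.

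## 1 Introduction

In online convex optimisation a learner repeatedly picks an action from a convex set and is then charged according to a convex loss function. When the environment changes, a natural measure of performance is the *switching regret*: the trials are cut into segments and the static regrets of the segments are added up. Suppose that losses lie in $[0,1]$ and that a *base algorithm*, when told the number of trials $\Lambda$, has static regret at most $\gamma\sqrt\Lambda$. The number $\gamma$ carries the complexity of the problem. For instance, it is $\sqrt{\ln(N)/2}$ with $N$ experts. A learner who knows the segmentation can restart the base algorithm on each segment and pay $\gamma\sum_k\sqrt{\Lambda_k}$. The RESET algorithm of Pasteris et al. [16] needs no such knowledge and pays $(c\gamma+d)\sum_k\sqrt{\Lambda_k}$, where $c\approx3.41$ and $d\approx13.7$. This settles the order of growth, but it leaves open whether adapting to the segmentation must multiply the regret of the base algorithm.

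In this paper we show that it need not, and we find the true price. Our meta-algorithm CASCADE has, on every segmentation simultaneously, a switching regret of at most
$$\Big(\gamma+\sqrt{\tfrac32\ln(1+\gamma)}+7\Big)\sum_k\sqrt{\Lambda_k}\,.$$
Conversely, for every large $\gamma$ we construct problems on which no algorithm attains the coefficient $\gamma+\sqrt{\tfrac32\ln\gamma}-2$. The lower bound is not restricted to efficient algorithms, nor to those that use the base algorithm as a black box. It shows that even the constant $3/2$ is optimal.

The sharp bound uses $\mathcal{O}((1+\gamma)^3\ln T)$ simultaneous instances of the base algorithm, where $T$ is the time horizon. With $\mathcal{O}(\ln T)$ instances, as in RESET, and with no knowledge of $\gamma$, CASCADE has coefficient $3\gamma+11$. This is below $c\gamma+d$ for every $\gamma$.

We also give three extensions. The first handles base algorithms whose regret is not a multiple of $\sqrt\Lambda$. The second removes the term $\sqrt{\tfrac32\ln(1+\gamma)}$ for prediction with expert advice. The third adds *strong adaptivity*, which [16] does not provide, by bounding the switching regret on every segmentation of every window of trials.

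**Related works:** Tracking the best expert was introduced in [11], together with the Fixed Share update. The work [10] showed how to improve tracking bounds by keeping more instances of a base algorithm alive. The strongly adaptive algorithms of [7] and [13] have static regret $\mathcal{O}(\ln(T)\sqrt\Lambda)$ and $\mathcal{O}(\sqrt{\Lambda\ln T})$, respectively, on every segment of length $\Lambda$, and [1] has $1+\ln(T/\Lambda)$ in place of $\ln T$ in the latter bound. Summing these bounds over segments leaves a coefficient that grows with $T$. RESET [16] removed this dependence, and its Theorem 2.2 is the best earlier bound of this kind that we know for general convex losses. Subsequent work has extended RESET to curved losses [18] and used it in a reduction for dynamic regret [17]. For experts on a single segment of unknown length, Cai et al. attain the leading term $\sqrt{\Lambda\ln(N)/2}$ (see the account in [3]). Section 3.3 credits the algorithmic ideas that we build on.

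**Notation:** We write $[A]:=\{1,\dots,A\}$ and $\langle q,s\rangle:=\{q,q+1,\dots,s\}$. The value $[\![p]\!]$ is $1$ when the predicate $p$ holds and $0$ otherwise.

## 2 Problem and Results

### 2.1 Online Convex Optimisation

A *problem* is a pair $\mathcal X,\mathcal G$ of bounded convex subsets of a euclidean space. Let $\mathcal L$ be the set of convex functions from $\mathcal X$ to $[0,1]$ that have, at each point, a sub-gradient in $\mathcal G$. On each trial $t\in[T]$:

1. The learner selects an action $\boldsymbol x_t\in\mathcal X$.
2. A loss function $\ell_t\in\mathcal L$ is revealed, and the learner incurs $\ell_t(\boldsymbol x_t)$.

The normalisation of losses to $[0,1]$ is the same as in [16]. *Prediction with expert advice* is the case in which $\mathcal X$ is the probability simplex in $\mathbb R^N$ and the losses are linear, with gradients in $[0,1]^N$.

### 2.2 Switching Regret

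A *segment* is a non-empty set of consecutive trials. A *segmentation* of a segment $\mathcal J$ is a partition of $\mathcal J$ into segments, where $\mathcal J=[T]$ unless stated otherwise. The static regret on a segment $\mathcal I$ and the switching regret on a segmentation $\mathcal S$ are
$$R(\mathcal I):=\sup_{\boldsymbol x^*\in\mathcal X}\sum_{t\in\mathcal I}\big(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol x^*)\big)\quad;\quad R^\dagger(\mathcal S):=\sum_{\mathcal I\in\mathcal S}R(\mathcal I)\,.$$
A *base algorithm* is a deterministic algorithm that takes a parameter $\Lambda\in[T]$. We say that it has *coefficient* $\gamma\ge0$ if, for each $\Lambda\in[T]$, running it with parameter $\Lambda$ guarantees $R([\Lambda])\le\gamma\sqrt\Lambda$. This is the hypothesis of [16, Theorem 2.2].

We begin with the limit on what can be deduced from this hypothesis.

**Theorem 2.1.** *For every sufficiently large $\gamma$ there are arbitrarily large horizons $T$, each with a problem that has the following properties. There is a base algorithm with coefficient $\gamma$. For every algorithm, there is a sequence of linear losses in $\mathcal L$ and a segmentation $\mathcal S$ with three segments such that*
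$$R^\dagger(\mathcal S)>\Big(\gamma+\sqrt{\tfrac32\ln\gamma}-2\Big)\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}\,.$$
*For a randomised algorithm the same holds for the expected switching regret.*

*Proof.* See Section 4.6. □

These problems depend on $T$ and have very high dimension. Theorem 2.1 is thus a statement about the best guarantee that is valid for all problems, and particular problems can be easier.

CASCADE takes an integer $m\ge2$ called the *resolution*. Define
$$H:=1+\ln(4m^3)\quad;\quad h:=\sqrt{H/2}\quad;\quad C_m(\gamma):=\frac{(m+1)(\gamma+h)+13m/4}{m-1}\,.$$
Our main theorem matches the lower bound.

**Theorem 2.2.** *If the base algorithm has coefficient $\gamma$ then, for every segmentation $\mathcal S$, CASCADE with resolution $m$ achieves*
$$R^\dagger(\mathcal S)\le C_m(\gamma)\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}\,.$$
*We have $C_2(\gamma)\le3\gamma+11$. For $m=\lfloor2\gamma\rfloor+6$ we have*
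$$C_m(\gamma)\le\gamma+\sqrt{\tfrac32\ln(1+\gamma)}+7\,.$$

*Proof.* See Sections 4.1 to 4.4. □

The resolution also governs the computational cost. Let $\tau:=\lfloor\log_4T\rfloor$.

**Theorem 2.3.** *CASCADE keeps at most $4m^3(\tau+1)$ instances of the base algorithm. Its remaining work per trial consists of $\mathcal O(m^3(\tau+1))$ loss evaluations and scalar or vector operations, and the solution of $\tau+1$ monotone equations in one real unknown.*

*Proof.* By inspection of Algorithm 1. □

The first-order term can follow the actual regret of the base algorithm on each length.

**Theorem 2.4.** *Let $\rho:[T]\to[0,\infty)$ be subadditive, with $\rho(\Lambda)\le\gamma\sqrt\Lambda$ for all $\Lambda$. Suppose that the base algorithm with parameter $\Lambda$ guarantees $R([\Lambda])\le\rho(\Lambda)$. Then, for every segmentation $\mathcal S$, CASCADE with $m=\lceil\gamma^2\rceil+2$ achieves*
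$$R^\dagger(\mathcal S)\le\sum_{\mathcal I\in\mathcal S}\rho(|\mathcal I|)+\Big(\sqrt{3\ln(1+\gamma)}+\mathcal O(1)\Big)\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}\,,$$
*where the $\mathcal O(1)$ is an absolute constant.*

*Proof.* See Section 4.4. □

The minimax static regret of any problem is subadditive, because the learner may restart. With a minimax base algorithm, the first sum is therefore exactly the minimax switching regret of a learner who knows $\mathcal S$.

For experts, the additive price is bounded by an absolute constant.

**Theorem 2.5.** *For prediction with $N$ experts, a variant of CASCADE achieves, for every segmentation $\mathcal S$,*
$$R^\dagger(\mathcal S)\le\Big(\sqrt{\ln(N)/2}+7\Big)\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}\,.$$

*Proof.* See Section 4.4. □

As $N\to\infty$, the term $\sqrt{\ln(N)/2}$ is asymptotically optimal even for one long segment of known length [4, Theorem 3.7].

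### 2.3 Strongly Adaptive Regret

A bound on the switching regret over $[T]$ does not control a short window of trials, since the regret elsewhere can be negative. One further layer of aggregation gives a bound for all windows.

**Theorem 2.6.** *Suppose that the base algorithm has coefficient $\gamma$. CASCADE can be extended, with $\mathcal O((\tau+1)^2)$ further operations per trial and no further instances, so that for every segment $\mathcal J$ and every segmentation $\mathcal S$ of $\mathcal J$,*
$$R^\dagger(\mathcal S)\le C_m(\gamma)\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}+\mathcal O\Big(\sqrt{|\mathcal J|\big(1+\ln(T/|\mathcal J|)\big)}\Big)\,,$$
*where the constant under the $\mathcal O$ is absolute.*

*Proof.* See Section 4.5. □

The logarithm is paid once per window, however many segments the window contains. Taking $\mathcal S=\{\mathcal J\}$ gives strong adaptivity. Taking $\mathcal J=[T]$ shows that the same algorithm retains the optimal coefficient up to an additive constant, since $\sqrt T\le\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}$.

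## 3 The Algorithm

### 3.1 The Base Algorithm

Instances of the base algorithm are stored in *slots*. To *restart* a slot with parameter $\Lambda$ is to replace its contents by a fresh instance with that parameter. For $\Lambda$ trials, beginning with the current one, the slot proposes the action of this instance and passes it the loss function. A slot that has never been restarted, or whose instance has finished, proposes an arbitrary fixed action.

### 3.2 CASCADE

There are *levels* $j=0,\dots,\tau$. Level $j$ is responsible for segments with length in $[4^j,4^{j+1})$. Each level has its own slots, indexed by
$$\mathcal E:=\{0,\dots,4m^2-1\}\times[m]\,.$$
Let $\alpha:=1/(4m^2)$. For each level $j$ and slot $e=(r,k)$ define
$$d_j:=\lceil4^j/m^2\rceil\quad;\quad\sigma_{j,k}:=2^j(1+k/m)\quad;\quad\Lambda_{j,k}:=\min\{T,\lfloor\sigma_{j,k}^2\rfloor\}\quad;\quad\eta^j_e:=4h/\sigma_{j,k}\,.$$

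---

**Algorithm 1** CASCADE

For each level $j$, initialise $q^j$ to the uniform distribution on $\mathcal E$. For each $j\in[\tau]$, set $\mu^j_1\leftarrow0$. On each trial $t$:

1. *(Share.)* For each level $j$ such that $d_j$ divides $t$, let $r:=(t/d_j)\bmod4m^2$. Restart each slot $(r,k)$ with parameter $\Lambda_{j,k}$, and for all $e\in\mathcal E$ set
$$q^j_e\leftarrow(1-\alpha)q^j_e+\frac\alpha m[\![e\in\{r\}\times[m]]\!]\,.$$
2. *(Average.)* Let $\boldsymbol w^j_{t,e}$ be the action of slot $e$ of level $j$. Set $\boldsymbol a^j_t\leftarrow\sum_eq^j_e\boldsymbol w^j_{t,e}$.
3. *(Chain.)* Set $\boldsymbol z^0_t\leftarrow\boldsymbol a^0_t$, and for $j=1,\dots,\tau$ set $\boldsymbol z^j_t\leftarrow\mu^j_t\boldsymbol a^j_t+(1-\mu^j_t)\boldsymbol z^{j-1}_t$.
4. *(Play.)* Select $\boldsymbol x_t\leftarrow\boldsymbol z^\tau_t$, receive $\ell_t$, and update the running instances.
5. *(Slot weights.)* For each level $j$ and all $e\in\mathcal E$ set
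$$q^j_e\leftarrow q^j_e\exp\Big(\eta^j_e\big(\lambda^j_t-\ell_t(\boldsymbol w^j_{t,e})\big)-(\eta^j_e)^2/8\Big)\,,$$
where $\lambda^j_t$ is the unique real number for which the new weights sum to one.
6. *(Mixing weights.)* For each $j\in[\tau]$, let $\mu^j_{t+1}$ be the point of $[0,1]$ nearest to $\mu^j_t+2^{-j}\big(\ell_t(\boldsymbol z^{j-1}_t)-\ell_t(\boldsymbol a^j_t)\big)$.

---

In step 5 the sum of the new weights increases continuously from $0$ to $\infty$ with $\lambda^j_t$, so the step is well defined.

The two grids explain the constant $3/2$. On a segment of length $n$, starting an instance $n/m^2$ trials late costs about $\gamma\sqrt n/m$. Overestimating $\sqrt n$ by a factor $1+1/m$ costs the same. So $m\approx\gamma$ suffices, and a level then chooses among about $\gamma^2$ starting times and $\gamma$ parameters. This choice costs about $\sqrt{n\ln(\gamma^3)/2}$.

### 3.3 Comparison to RESET

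The recursive mixture in step 3 is taken from RESET [16]. A chain of two-expert combiners over time scales, in the opposite order, appears earlier in [14]. The analysis of RESET cuts a segment into dyadic blocks and pays for a new base instance on each, which is the source of the factor $c$. In CASCADE a single instance covers all but a $1/m^2$ fraction of the segment. In addition, the mixing weights follow gradient descent [19] and are never reset.

The slot weights use one learning rate per expert [2], a correction term as in [5], and Fixed Share [11]. These ingredients are also combined in [12]. What we need here is an analysis that keeps Hoeffding's constant $1/8$ despite the unequal rates, because any loss in that constant would change the $3/2$. This is Lemma 4.2. The layer used for Theorem 2.6 follows [7, 9], with a prior that favours long windows as in [1].

## 4 Analysis

We first prove the upper bounds and then the lower bound. The lemmas of this section are proved in Appendix A.

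### 4.1 Instances and Weights

An instance will usually be abandoned before it finishes. This does no harm, even if $\mathcal L$ contains no constant function.

**Lemma 4.1.** *If the base algorithm with parameter $\Lambda$ guarantees $R([\Lambda])\le B$, then it guarantees $R([n])\le B$ for all $n\in[\Lambda]$.*

The next lemma describes one execution of step 5.

**Lemma 4.2.** *Let $q$ be a probability vector with positive entries, and let $\eta_e>0$ and $c_e\in[0,1]$ for all $e$. Let $q'_e:=q_e\exp(\eta_e(\lambda-c_e)-\eta_e^2/8)$, where $\lambda$ is such that $\sum_eq'_e=1$. Let $\psi_e:=1/\eta_e+\eta_e/12$. Then for every $e^*$,*
$$\sum_eq_ec_e-c_{e^*}\le\frac{\eta_{e^*}}8+\frac1{\eta_{e^*}}\ln\frac{q'_{e^*}}{q_{e^*}}+\sum_e\psi_e(q_e-q'_e)\,.$$

### 4.2 Heads and Bodies

Let $\mathcal I$ be a segment of length $n$. Its *level* is $j:=\lfloor\log_4n\rfloor$. Since $d_j\le n$, the segment contains a multiple of $d_j$. The *body* of $\mathcal I$ consists of its trials from the first such multiple onwards. The remaining trials, possibly none, form the *head* of $\mathcal I$. The head has length at most
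$$d_j-1<n/m^2\,.\tag{1}$$
Let $k$ be the least element of $[m]$ with $\sigma_{j,k}\ge\sqrt n$, which exists because $\sigma_{j,m}=2^{j+1}$. Put $\Lambda(\mathcal I):=\Lambda_{j,k}$. Since $\sigma_{j,k}\le\sqrt n+2^j/m$, we have
$$n\le\Lambda(\mathcal I)\le\sigma_{j,k}^2\le(1+1/m)^2n\,.\tag{2}$$
Let $e(\mathcal I)$ be the slot of level $j$ with second coordinate $k$ that is restarted on the first trial of the body. Its next restart is $4m^2d_j\ge4^{j+1}>n$ trials later. By (2), one instance therefore occupies it throughout the body.

**Lemma 4.3.** *If $\mathcal I$ has length $n$, level $j$ and body $\mathcal P$, then*
$$\sum_{t\in\mathcal P}\Big(\ell_t(\boldsymbol a^j_t)-\ell_t\big(\boldsymbol w^j_{t,e(\mathcal I)}\big)\Big)\le\Big(\big(1+\tfrac1m\big)h+\tfrac12\Big)\sqrt n\,.$$

### 4.3 The Chain

The chain can follow any schedule of levels, at a cost that depends only on the levels visited and the time spent in them.

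**Lemma 4.4.** *Fix a level $i$. Let a segment $\mathcal J$ be partitioned into segments $\mathcal P_1,\dots,\mathcal P_M$, and let $j_1,\dots,j_M\le i$ be levels. Then*
$$\sum_{p=1}^M\sum_{t\in\mathcal P_p}\Big(\ell_t(\boldsymbol z^i_t)-\ell_t\big(\boldsymbol a^{j_p}_t\big)\Big)\le[\![1\notin\mathcal J]\!]\,2^i+\sum_{p=1}^M\Big(\tfrac32\,2^{j_p}+|\mathcal P_p|\,2^{-j_p}\Big)\,.$$

### 4.4 Performing the Recursion

Let $\mathcal S$ be a segmentation of a segment $\mathcal J$, and let $i$ be a level with $i\ge\lfloor\log_4|\mathcal J|\rfloor$. Fix a comparator $\boldsymbol u_{\mathcal I}\in\mathcal X$ for each $\mathcal I\in\mathcal S$.

For $\mathcal I\in\mathcal S$, put $\mathcal I_0:=\mathcal I$ and let $\mathcal I_{r+1}$ be the head of $\mathcal I_r$, stopping when the head is empty. The bodies of $\mathcal I_0,\mathcal I_1,\dots$ partition $\mathcal I$, and (1) gives
$$\sqrt{|\mathcal I_r|}\le m^{-r}\sqrt{|\mathcal I|}\,.\tag{3}$$
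Apply Lemma 4.4 to all of these bodies, assigning to the body of $\mathcal I_r$ the level of $\mathcal I_r$. If $\mathcal I_r$ has length $n$ and level $j$, then its body contributes three terms to the regret of $\boldsymbol z^i$ against $\boldsymbol u_{\mathcal I}$:

- *The chain against the level.* With $x:=\sqrt n/2^j\in[1,2)$, this is at most $(\frac3{2x}+x)\sqrt n\le\frac{11}4\sqrt n$.
- *The level against the slot.* By Lemma 4.3, this is at most $((1+\frac1m)h+\frac12)\sqrt n$.
- *The slot against $\boldsymbol u_{\mathcal I}$.* By Lemma 4.1 and (2), this is at most $\gamma\sqrt{\Lambda(\mathcal I_r)}\le(1+\frac1m)\gamma\sqrt n$.

Summing with (3) and $\sum_{r\ge0}m^{-r}=m/(m-1)$ gives
$$\sum_{\mathcal I\in\mathcal S}\sum_{t\in\mathcal I}\big(\ell_t(\boldsymbol z^i_t)-\ell_t(\boldsymbol u_{\mathcal I})\big)\le C_m(\gamma)\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}+[\![1\notin\mathcal J]\!]\,2^i\,.\tag{4}$$

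**Proof of Theorem 2.2.** The regret bound is (4) with $\mathcal J=[T]$ and $i=\tau$. For $m=2$ we have $h<3/2$, so $C_2(\gamma)=3\gamma+3h+13/2\le3\gamma+11$.

Now let $m=\lfloor2\gamma\rfloor+6$, so that $m-1\ge2\gamma+4$ and $1\le m/6\le1+\gamma$. Since $1+\ln(4\cdot6^3)<8$, we have
$$h^2\le4+\tfrac32\ln(m/6)\le4+\tfrac32\ln(1+\gamma)\,.\tag{5}$$
The middle expression is at most $4(m/6)^2$, so $2h\le3m/4$. Hence $2\gamma+2h+\frac{13}4\le\frac74(m-1)$, and
$$C_m(\gamma)=\gamma+h+\frac{13}4+\frac{2\gamma+2h+13/4}{m-1}\le\gamma+h+5\le\gamma+\sqrt{\tfrac32\ln(1+\gamma)}+7\,.\qquad□$$

**Proof of Theorem 2.4.** Only the third of the three terms changes. Let $n=|\mathcal I|$. By (2) we have $\Lambda(\mathcal I)-n\le3n/m$. So, by Lemma 4.1 and subadditivity, the third term for $r=0$ is at most
$$\rho(\Lambda(\mathcal I))\le\rho(n)+\gamma\sqrt{3n/m}\le\rho(n)+\sqrt{3n}\,.$$
The third terms for $r\ge1$ sum to at most $(1+\frac1m)\gamma\sqrt n/(m-1)\le\sqrt n$. The other terms sum to at most $C_m(0)\sqrt n=(h+\mathcal O(1))\sqrt n$. Finally, $m\le3(1+\gamma)^2$ gives $h\le\sqrt{3\ln(1+\gamma)}+\mathcal O(1)$. □

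**Proof of Theorem 2.5.** Let $\gamma:=\sqrt{\ln(N)/2}$ and $m:=\lfloor2\gamma\rfloor+6$. Replace each slot by $N$ slots, each of which always proposes one fixed expert. In step 1, divide the mass $\alpha$ equally among the $mN$ restarted slots. Replace $H$ by $H+\ln N$, so that $h$ is replaced by $h':=\sqrt{h^2+\gamma^2}$.

The proof of Lemma 4.3 applies, with $h'$, to each of the $N$ slots that replace $e(\mathcal I)$, because such a slot has weight at least $1/(4m^3N)$ when it is restarted. As losses are linear, each comparator can be taken to be a single expert. Choosing the slots of that expert makes the third term vanish. By (5) we have $h^2\le4+4\gamma$, so $h'\le\gamma+2$. The resulting coefficient is
$$h'+\frac{13}4+\frac{2h'+13/4}{m-1}\le\gamma+2+\frac{13}4+1+\frac{13}{20}<\gamma+7\,.\qquad□$$

### 4.5 Strongly Adaptive Regret Analysis

A segment $\mathcal D\subseteq[T]$ is *dyadic* if it equals $\langle(p-1)2^l+1,p2^l\rangle$ for integers $p\ge1$ and $l\ge0$. For such a segment let
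$$\pi_{\mathcal D}:=\tfrac14(|\mathcal D|/T)^3\quad;\quad\varepsilon_{\mathcal D}:=\min\Big\{\tfrac12,\sqrt{\ln(1/\pi_{\mathcal D})/|\mathcal D|}\Big\}\,.$$
For each dyadic $\mathcal D$ and each level $i\ge\lfloor\log_4|\mathcal D|\rfloor$, there is a weight $W_{\mathcal D,i}$ that starts at $\pi_{\mathcal D}$. The pair $(\mathcal D,i)$ is *active* on the trials of $\mathcal D$.

We change only step 4 of Algorithm 1. The action $\boldsymbol x_t$ is now the average of the actions $\boldsymbol z^i_t$ over the active pairs, with coefficients proportional to $\varepsilon_{\mathcal D}W_{\mathcal D,i}$. Each active weight is then multiplied by $1+\varepsilon_{\mathcal D}(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol z^i_t))$. Only $\mathcal O((\tau+1)^2)$ pairs are active at a time.

**Lemma 4.5.** *For every segment $\mathcal J$, with $i:=\lfloor\log_4|\mathcal J|\rfloor$,*
$$\sum_{t\in\mathcal J}\big(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol z^i_t)\big)\le\mathcal O\Big(\sqrt{|\mathcal J|\big(1+\ln(T/|\mathcal J|)\big)}\Big)\,.$$

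The actions $\boldsymbol z^i_t$ are computed from the losses exactly as before, so (4) still holds. Adding it to Lemma 4.5 and using $2^i\le\sqrt{|\mathcal J|}$ proves Theorem 2.6.

### 4.6 Lower Bound Analysis

We now prove Theorem 2.1. We build an experts game with nearly $\gamma^3$ *families* of experts, one for each pair of a starting time and a length $n$. A family can gain nearly $\gamma\sqrt n$ on its own segment, and it also receives its own noise. In the static game, the horizon and the first few outcomes identify the only family that can matter, so the noise is harmless. In the switching game, the segmentation can be chosen to match the family whose noise turned out best.

**Parameters.** Fix a sufficiently large $\gamma$ and let
$$\beta:=\gamma-1\quad;\quad L:=\lceil\ln^2\gamma\rceil\quad;\quad Q:=\lfloor\beta/L^3\rfloor\quad;\quad N:=\lfloor\exp(2\beta^2)\rfloor\quad;\quad\delta:=1/L\quad;\quad\nu:=\tfrac12-\delta\,.$$
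Let $T$ be a multiple of $LQ^2$ that is sufficiently large given $\gamma$. Here and in Appendices A.6 to A.8, the notations $o(\cdot)$ and $\mathcal O_\gamma(\cdot)$ refer to $T\to\infty$ with $\gamma$ fixed, uniformly in everything else.

Put $D:=T/(LQ^2)$ and $E:=T/(LQ)$. The set $\mathcal F$ of families consists of the $Q^3$ pairs $f=(s,n)$ with
$$s\in\{pD\mid p\in[Q^2]\}\quad;\quad n\in\{T-T/L-pE\mid p\in[Q]\}\,.$$
Thus $0<s\le T/L$, $n\ge T-2T/L$ and $s+n<T$. Let
$$\theta:=\frac\beta{4\sqrt T}\quad;\quad b:=L\sqrt T\quad;\quad v_n:=\frac{\beta\sqrt n-b}n-\theta>0\,.$$
For $i\in[T]$, the *reward* of the family $f=(s,n)$ is
$$r_f(i):=v_n[\![s<i\le s+n]\!]+\frac bD[\![s<i\le s+D]\!]\,.$$
The second term is an initial burst of total size $b$, which ties the family to its starting time. We have
$$\theta n+\sum_ir_f(i)=\theta n+v_nn+b=\beta\sqrt n\tag{6}$$
and, since $\gamma$ is large,
$$\|r_f\|_2\le v_n\sqrt n+\frac b{\sqrt D}\le\beta\Big(1-\tfrac14\sqrt{1-2/L}+L^{-3/2}\Big)\le0.8\beta\,.\tag{7}$$
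Also $r_{\max}:=\max_{f,i}r_f(i)=\mathcal O_\gamma(T^{-1/2})$, so we may assume that $r_{\max}+\theta\le\delta/2$.

**The game.** An *outcome* is a triple $(y,\xi,\zeta)$. Here $y\in\{\pm1\}^i$ is a string whose length $i\in[T]$ is called the *depth* of the outcome, $\xi\in\{\pm1\}^{\mathcal F}$, and $\zeta\in\{\pm1\}^N$. For $f=(s,n)$ and $u\in\{\pm1\}^T$, the outcome is *valid for $(f,u)$* if $i>s$ and $y$ is a prefix of $u$. There are three kinds of expert, with the following *gains*:

- For each $k\in[N]$, a *filler* gains $\zeta_k/2$.
- For each pair $(f,u)$, a *helper* gains $\nu\xi_f+r_f(i)u_iy_i$.
- For each pair $(f,u)$, a *target* gains $\nu\xi_f+r_f(i)+\theta$ if the outcome is valid for $(f,u)$, and gains $\nu\xi_f-\delta$ otherwise.

The helpers and targets with first coordinate $f$ are the *members* of $f$. All gains lie in $[-\frac12,\frac12]$, and the loss of an expert is $\frac12$ minus its gain. Let $\mathcal X$ be the simplex over the experts, and let $\mathcal G$ be the convex hull of the loss vectors of the outcomes.

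**The static game.** Fix a horizon $\Lambda\in[T]$ and let $K:=\lceil T^{2/3}\rceil$. If $\Lambda\ge T/2$, let $i^*$ be the median depth of the first $2K+1$ outcomes, and call $f=(s,n)$ *critical* if
$$s<i^*\le s+D\quad\text{and}\quad|\Lambda-n|<E/2\,.$$
If $\Lambda<T/2$ then no family is critical. In either case at most one family is critical.

**Lemma 4.6.** *For each $\Lambda\in[T]$ and $f\in\mathcal F$ there is a deterministic strategy $\mathcal A_f$ with the following guarantee on every sequence of $\Lambda$ outcomes. Its regret to each member of $f$ is at most $\beta\sqrt\Lambda+o(\sqrt T)$ if $f$ is critical, and at most $(\beta-L/2)\sqrt\Lambda$ otherwise.*

The slack $L/2$ pays for aggregating the non-critical families, which leads to the first claim of Theorem 2.1.

**Lemma 4.7.** *The problem $(\mathcal X,\mathcal G)$ has a base algorithm with coefficient $\gamma$.*

**The switching game.** We reveal a uniformly random string one symbol at a time, as in the mistake-tree arguments that originate in [15], and we draw all noise uniformly.

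**Lemma 4.8.** *There is a random sequence of $T$ outcomes, and a segmentation $\mathcal S$ with three segments that is determined by this sequence, such that every algorithm has*
$$\mathbb E\Big[R^\dagger(\mathcal S)-\Big(\gamma+\sqrt{\tfrac32\ln\gamma}-2\Big)\sum_{\mathcal I\in\mathcal S}\sqrt{|\mathcal I|}\Big]>0\,.$$

The sequence does not depend on the algorithm or on its randomness. Some realisation of it therefore gives the second claim of Theorem 2.1, which completes the proof.

## A Proofs

The lemmas are proved in the order in which they were stated. The last three use the following standard results.

**(F1)** Suppose that on each of $\Lambda$ trials the gains of $M$ strategies lie in an interval of known length $\Delta$. Then Hedge [8], tuned for $\Lambda$, has regret at most $\Delta\sqrt{\Lambda\ln(M)/2}$ to each of them [4, Theorem 2.2]. The interval may vary between trials, since Hedge depends only on differences of gains.

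**(F2)** Consider a closed convex set that contains the origin and whose points have norm at most $B$, with linear gains whose gradients have norm at most $1$. Projected gradient ascent from the origin, with step size $B/\sqrt\Lambda$, has regret at most $B\sqrt\Lambda$ over $\Lambda$ trials (the analysis of [19]).

**(F3)** Let $g(M)$ be the expected maximum of $M$ independent standard normal variables. For fixed $M$, the expected maximum of $M$ independent sums of $n$ uniform signs, divided by $\sqrt n$, tends to $g(M)$ as $n\to\infty$ [4, Lemma A.11]. Moreover, $g(M)-\sqrt{2\ln M}\to0$ as $M\to\infty$ [6, Section 28.6].

### A.1 Lemma 4.1

Fix $\ell_1,\dots,\ell_n\in\mathcal L$ and $\epsilon>0$. Choose $\boldsymbol u$ whose total loss on these functions is within $\epsilon$ of the infimum. Every $\boldsymbol x\in\mathcal X$ satisfies $\sum_{t\le n}(\ell_t(\boldsymbol x)-\ell_t(\boldsymbol u))\ge-\epsilon$, so some $t\le n$ has $\ell_t(\boldsymbol x)-\ell_t(\boldsymbol u)\ge-\epsilon$.

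On each of the trials $n+1,\dots,\Lambda$, present a loss function with this property for the action $\boldsymbol x$ that the base algorithm selects. Comparing with $\boldsymbol u$ on the extended sequence gives
$$B\ge R([\Lambda])\ge R([n])-(\Lambda-n+1)\epsilon\,.$$
Now let $\epsilon\to0$.

### A.2 Lemma 4.2

We use the scalar inequality behind Pinsker's inequality: for $x>0$,
$$x\ln x-x+1\ge\frac{3(x-1)^2}{2(x+2)}\,.$$
To see this, note that the difference of the two sides vanishes at $x=1$, as does its derivative. Its second derivative is $1/x-27/(x+2)^3$, which is non-negative by the AM–GM inequality.

Let $\kappa_e:=q'_e\ln(q'_e/q_e)-q'_e+q_e$. Taking $x=q'_e/q_e$ gives $\kappa_e(q'_e+2q_e)\ge\frac32(q_e-q'_e)^2$. By AM–GM again,
$$\frac{|q_e-q'_e|}2\le\frac{\kappa_e}{\eta_e}+\frac{\eta_e(q'_e+2q_e)}{24}\,.$$
Since $q$ and $q'$ both sum to one and $|c_e-\frac12|\le\frac12$, it follows that
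$$\sum_e(q_e-q'_e)c_e=\sum_e(q_e-q'_e)\big(c_e-\tfrac12\big)\le\sum_e\Big(\frac{\kappa_e}{\eta_e}+\frac{\eta_e(q'_e+2q_e)}{24}\Big)\,.\tag{8}$$
The definition of $q'$ can be rewritten as
$$c_e-\lambda=-\frac1{\eta_e}\ln\frac{q'_e}{q_e}-\frac{\eta_e}8\,.\tag{9}$$
Averaging (9) with weights $q'_e$ gives
$$\sum_eq'_ec_e-\lambda=\sum_e\Big(\frac{q_e-q'_e-\kappa_e}{\eta_e}-\frac{\eta_eq'_e}8\Big)\,.$$
When we add (8), the terms $\kappa_e/\eta_e$ cancel and we obtain
$$\sum_eq_ec_e-\lambda\le\sum_e\Big(\frac1{\eta_e}+\frac{\eta_e}{12}\Big)(q_e-q'_e)\,.$$
Subtracting (9) with $e=e^*$ proves the lemma.

### A.3 Lemma 4.3

If $n\le h^2$ then the left-hand side is at most $n\le h\sqrt n$. So assume that $n>h^2$. As $h>1$, this gives $n\ge2$ and $2^{j+1}>\sqrt n>h$.

A slot of level $j$ has $\psi_e=\frac\sigma{4h}+\frac h{3\sigma}$ for some $\sigma\in[2^j,2^{j+1}]$. Over this range the first term increases by $2^j/(4h)\le\sqrt n/4$, and the second decreases by $h/(3\cdot2^{j+1})<1/3<\sqrt n/4$. Since they move in opposite directions, any two values $\psi_e$ differ by at most $\omega:=\sqrt n/4$.

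Let $e^*:=e(\mathcal I)$ and $\mathcal P=\langle t_0,t_1\rangle$. Let $q_t$ and $q'_t$ be the weights of level $j$ on trial $t$ just before and just after step 5. Then $q_t=q'_{t-1}$ unless $d_j$ divides $t$. Since $t_1-t_0<4m^2d_j$, at most $4m^2-1$ trials $t$ with $t_0<t\le t_1$ are multiples of $d_j$. On each of them,
$$\ln\frac{q'_{t-1,e^*}}{q_{t,e^*}}\le\ln\frac1{1-\alpha}\le\frac1{4m^2-1}\quad;\quad\sum_e\psi_e(q_{t,e}-q'_{t-1,e})\le\alpha\omega\,.$$
Also $q_{t_0,e^*}\ge\alpha/m=1/(4m^3)$ and $q'_{t_1,e^*}\le1$. Telescoping therefore gives
$$\sum_{t\in\mathcal P}\ln\frac{q'_{t,e^*}}{q_{t,e^*}}\le\ln(4m^3)+1=H\quad;\quad\sum_{t\in\mathcal P}\sum_e\psi_e(q_{t,e}-q'_{t,e})\le\omega+(4m^2-1)\alpha\omega\le2\omega\,.$$
By convexity, $\ell_t(\boldsymbol a^j_t)\le\sum_eq_{t,e}\ell_t(\boldsymbol w^j_{t,e})$. Let $\eta=4h/\sigma_{j,k}$ be the rate of $e^*$. Summing Lemma 4.2 over $\mathcal P$ and using (2) bounds the left-hand side of the lemma by
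$$\frac{\eta n}8+\frac H\eta+2\omega\le\frac{h\sigma_{j,k}}2+\frac{h\sigma_{j,k}}2+\frac{\sqrt n}2\le\Big(\big(1+\tfrac1m\big)h+\tfrac12\Big)\sqrt n\,.$$

### A.4 Lemma 4.4

Fix $l\in[\tau]$ and let $g_t:=\ell_t(\boldsymbol a^l_t)-\ell_t(\boldsymbol z^{l-1}_t)\in[-1,1]$. For $u\in\{0,1\}$, projection onto $[0,1]$ gives $(\mu^l_{t+1}-u)^2\le(\mu^l_t-2^{-l}g_t-u)^2$. Together with the convexity of $\ell_t$, this yields
$$\ell_t(\boldsymbol z^l_t)-\ell_t(\boldsymbol z^{l-1}_t)-ug_t\le(\mu^l_t-u)g_t\le2^{l-1}\Big((\mu^l_t-u)^2-(\mu^l_{t+1}-u)^2\Big)+2^{-l-1}\,.\tag{10}$$
For $j\le i$ define
$$\Phi_t(j):=2^{j-1}(1-\mu^j_t)^2+\sum_{l=j+1}^i2^{l-1}(\mu^l_t)^2\,,$$
with the first term omitted when $j=0$. Sum (10) with $u=0$ over $l=j+1,\dots,i$. If $j\ge1$, add (10) with $l=j$ and $u=1$. If $j=0$, recall that $\boldsymbol z^0_t=\boldsymbol a^0_t$. In both cases,
$$\ell_t(\boldsymbol z^i_t)-\ell_t(\boldsymbol a^j_t)\le\Phi_t(j)-\Phi_{t+1}(j)+2^{-j}\,.\tag{11}$$

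The potentials $\Phi_t(j)$ and $\Phi_t(j')$ have the same terms at all levels above $\max\{j,j'\}$, and all terms are non-negative. Hence $\Phi_t(j')-\Phi_t(j)$ is at most $2^{j'-1}$ if $j'>j$, and at most $\sum_{l=1}^j2^{l-1}<2^j$ if $j'<j$. So passing from level $j$ to level $j'$ always raises the potential by at most $2^j+2^{j'-1}$.

On the first trial of $\mathcal J$, the potential of any level $j$ is less than $2^i$. If that trial is trial $1$ then the potential is at most $2^{j-1}$, because all mixing weights start at zero. The final potential is non-negative. Summing (11) over $\mathcal J$ thus charges each $\mathcal P_p$ at most $2^{j_p-1}$ on entry, $2^{j_p}$ on exit and $2^{-j_p}$ per trial, with one further charge of $2^i$ if $1\notin\mathcal J$.

### A.5 Lemma 4.5

There are at most $T/2^l$ dyadic segments of length $2^l$. Each is paired with at most $2+\log_4(T/2^l)\le2T/2^l$ levels. The initial weights for this length therefore sum to at most $2^l/(2T)$, and all initial weights sum to at most one.

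By Jensen's inequality, the sum of $\varepsilon_{\mathcal D}W_{\mathcal D,i}(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol z^i_t))$ over the active pairs is non-positive. So the total weight never increases. All weights stay positive, so each is always at most one.

Take the logarithm of $W_{\mathcal D,i}$ at the end of $\mathcal D$ and use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Together with the trivial bound $|\mathcal D|$, this gives
$$\sum_{t\in\mathcal D}\big(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol z^i_t)\big)\le\min\Big\{|\mathcal D|,\ \frac{\ln(1/\pi_{\mathcal D})}{\varepsilon_{\mathcal D}}+\varepsilon_{\mathcal D}|\mathcal D|\Big\}\le2\sqrt{|\mathcal D|\ln(1/\pi_{\mathcal D})}\,.$$
The last step uses the first entry of the minimum when $\varepsilon_{\mathcal D}=\frac12$ and the second otherwise. Note that $\ln(1/\pi_{\mathcal D})\le3(1+\ln(T/|\mathcal D|))$.

The maximal dyadic subsegments of $\mathcal J$ partition it, with at most two of each length. Each of them is paired with the level $i=\lfloor\log_4|\mathcal J|\rfloor$. The function $x\mapsto x(1+\ln(T/x))$ is increasing on $(0,T]$. At $x=2^{-l}|\mathcal J|$ it is at most $2^{-l}(1+l)$ times its value at $|\mathcal J|$. Summing over the subsegments gives the bound
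$$4\sqrt{3|\mathcal J|\big(1+\ln(T/|\mathcal J|)\big)}\ \sum_{l\ge0}\sqrt{2^{-l}(1+l)}\,,$$
and the series converges.

### A.6 Lemma 4.6

Fix $f=(s,n)$. For $x\in[-1,1]^T$, the product distribution on $u\in\{\pm1\}^T$ with mean $x$ defines a mixture of helpers of $f$ whose gain is $\nu\xi_f+r_f(i)x_iy_i$. We refer to selecting this mixture as *playing $x$*.

Apply (F2) to the vector $(r_f(i)x_i)_{i\in[T]}$, which ranges over a box whose points have norm at most $\|r_f\|_2$. By (7), this gives a strategy $\Gamma_f$ with regret at most $0.8\beta\sqrt\Lambda$ to every helper of $f$.

We will use the following comparison. The target $(f,u)$ gains exactly $\theta$ more than the helper $(f,u)$ on an outcome that is valid for $(f,u)$. It gains at least $\delta-r_{\max}\ge\delta/2$ less than the helper on any other outcome.

**The case $\Lambda<T/2$.** Let $\mathcal A_f:=\Gamma_f$. Its regret to any member of $f$ is at most
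$$0.8\beta\sqrt\Lambda+\theta\Lambda\le0.98\beta\sqrt\Lambda\le(\beta-L/2)\sqrt\Lambda\,.$$

**The case $\Lambda\ge T/2$.** For each $\mathcal B\subseteq[\Lambda]$ with $|\mathcal B|\le K$, define a *copying strategy* as follows. On each trial it takes the earliest longest string among those seen on previous trials outside $\mathcal B$, or the empty string if there are none. It plays the vector $x$ obtained by padding this string with zeros.

Let $\mathcal A_f$ be Hedge over $\Gamma_f$ and the at most $(T+1)^K$ copying strategies. On each trial their gains all lie within $r_{\max}$ of $\nu\xi_f$. By (F1), the regret of $\mathcal A_f$ to each of them is $\mathcal O_\gamma(\sqrt{K\ln T})=o(\sqrt T)$.

The regret of $\mathcal A_f$ to a helper of $f$ is then at most $0.8\beta\sqrt\Lambda+o(\sqrt T)\le(\beta-L/2)\sqrt\Lambda$. The same bound holds for a target with more than $K$ invalid trials. Indeed, its total gain exceeds that of the corresponding helper by at most $\theta\Lambda-\delta K/2$, which is negative for large $T$.

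It remains to consider a target $(f,u)$ whose set $\mathcal B$ of invalid trials has $|\mathcal B|\le K$. We compare it with the copying strategy for this $\mathcal B$, which only ever copies prefixes of $u$. Call a valid trial a *record* if its depth exceeds that of every earlier valid trial. The gain of the target minus that of the copying strategy is:

- $\theta+r_f(i)$ on a record of depth $i$;
- $\theta$ on any other valid trial;
- negative on an invalid trial.

Records have distinct depths. Let $M\le D$ be the number of records with depth in $\langle s+1,s+D\rangle$. The regret of the copying strategy to the target is at most
$$\varphi-b\,(1-M/D)\,,\qquad\text{where }\varphi:=\theta\Lambda+v_n\min\{\Lambda,n\}+b\,.\tag{12}$$

We claim that
$$\varphi\le\beta\sqrt\Lambda-\theta|\Lambda-n|\,.\tag{13}$$
If $\Lambda\ge n$ then (6) gives $\varphi=\beta\sqrt n+\theta(\Lambda-n)$, and the claim follows from
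$$\beta(\sqrt\Lambda-\sqrt n)\ge\frac{\beta(\Lambda-n)}{2\sqrt T}=2\theta(\Lambda-n)\,.$$
If $\Lambda<n$ then $\varphi=\beta\sqrt n-(n-\Lambda)(\beta/\sqrt n-b/n)$. Since $\Lambda\ge n/2$, we have $\sqrt n-\sqrt\Lambda\le0.6(n-\Lambda)/\sqrt n$. Using $T/2\le n\le T$, we get
$$\beta\sqrt\Lambda-\varphi\ge(n-\Lambda)\Big(\frac{0.4\beta}{\sqrt n}-\frac bn\Big)\ge(n-\Lambda)\frac{0.4\beta-2L}{\sqrt T}\ge\theta(n-\Lambda)\,.$$
This proves (13). By (12) and (13), the regret of $\mathcal A_f$ to the target is at most $\beta\sqrt\Lambda+o(\sqrt T)$, which is the required bound when $f$ is critical.

Now suppose that $f$ is not critical. At least $K+1$ of the first $2K+1$ trials have depth at most $i^*$. One of them is valid, so $i^*>s$. Two possibilities remain.

- *$|\Lambda-n|\ge E/2$.* Then $\theta|\Lambda-n|\ge\beta\sqrt T/(8LQ)\ge L^2\sqrt T/8\ge b$.
- *$i^*>s+D$.* At least $K+1$ of the first $2K+1$ trials have depth at least $i^*$, and one of them is valid. Every later record has depth greater than $s+D$. So $M\le2K+1$, and $bM/D=o(\sqrt T)$.

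In both cases, (12) and (13) bound the regret of $\mathcal A_f$ by
$$\beta\sqrt\Lambda-L\sqrt T+o(\sqrt T)\le(\beta-L/2)\sqrt\Lambda\,.$$

### A.7 Lemma 4.7

Fix $\Lambda\in[T]$. First suppose that each loss function is given by an outcome, which the learner sees. Consider the following strategies, whose regrets are bounded using (F1) and Lemma 4.6.

1. Hedge over the fillers. Its regret to each filler is at most $\sqrt{\Lambda\ln(N)/2}\le\beta\sqrt\Lambda$.
2. Hedge over all the strategies $\mathcal A_f$. Since $\sqrt{\frac32\ln Q}\le L/2$, its regret to each member of a non-critical family is at most $\beta\sqrt\Lambda$.
3. If $\Lambda\ge T/2$, a strategy that runs Hedge over all the $\mathcal A_f$ for the first $2K+1$ trials, tuned for that horizon. It then knows whether there is a critical family $f^*$, and follows $\mathcal A_{f^*}$ if there is one (otherwise it plays a fixed action). The first phase costs $\mathcal O_\gamma(\sqrt K)$ relative to $\mathcal A_{f^*}$. So its regret to each member of $f^*$ is at most $\beta\sqrt\Lambda+o(\sqrt T)\le(\beta+\frac14)\sqrt\Lambda$.

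Hedge over these strategies adds at most $\sqrt{\Lambda\ln(3)/2}<\frac34\sqrt\Lambda$. We obtain a deterministic strategy $\mathcal A$ with regret at most $(\beta+1)\sqrt\Lambda=\gamma\sqrt\Lambda$ to every expert, and hence to every point of $\mathcal X$.

We now handle arbitrary losses in $\mathcal L$ by defining independent random outcomes $O_1,O_2,\dots$ recursively. Let $\boldsymbol X_t$ be the action of $\mathcal A$ after $O_1,\dots,O_{t-1}$. The base algorithm selects $\boldsymbol x_t:=\mathbb E[\boldsymbol X_t]$. By a fixed rule, it then picks a sub-gradient $\boldsymbol g_t\in\mathcal G$ of $\ell_t$ at $\boldsymbol x_t$, and a distribution for $O_t$ under which the loss vector $\boldsymbol G_t$ of $O_t$ has mean $\boldsymbol g_t$.

This algorithm is deterministic, since it only computes expectations. For a fixed loss sequence, $\boldsymbol G_t$ is independent of $\boldsymbol X_t$. So for each $\boldsymbol x^*\in\mathcal X$,
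$$\sum_{t\le\Lambda}\big(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol x^*)\big)\le\sum_{t\le\Lambda}\boldsymbol g_t\cdot(\boldsymbol x_t-\boldsymbol x^*)=\mathbb E\Big[\sum_{t\le\Lambda}\boldsymbol G_t\cdot(\boldsymbol X_t-\boldsymbol x^*)\Big]\le\gamma\sqrt\Lambda\,.$$

### A.8 Lemma 4.8

Draw $u\in\{\pm1\}^T$ and all the vectors $\xi_t,\zeta_t$ uniformly and independently. The outcome on trial $t$ is $((u_1,\dots,u_t),\xi_t,\zeta_t)$.

Conditional on the past, each filler and each helper has expected gain zero. The outcome is valid for any given target with probability at most $\frac12$, so, as $r_{\max}+\theta\le\delta$, each target has non-positive expected gain. Hence every algorithm has non-positive expected total gain.

The segment $\mathcal C:=\langle T/L+1,T-2T/L\rangle$ has length $(1-3/L)T$ and lies inside $\langle s+1,s+n\rangle$ for every family $(s,n)$. Let $\hat f=(s,n)$ maximise $\sum_{t\in\mathcal C}\xi_{t,f}$, with ties broken by a fixed rule, and let
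$$\mathcal S:=\{\langle1,s\rangle,\ \langle s+1,s+n\rangle,\ \langle s+n+1,T\rangle\}\,.$$

On the middle segment we compare with the target $(\hat f,u)$, for which every outcome of that segment is valid. By (6), its gain there is
$$\beta\sqrt n+\nu\sum_{t=s+1}^{s+n}\xi_{t,\hat f}\,.$$
The signs on trials outside $\mathcal C$ are independent of $\hat f$. So, by (F3), the second term has expectation
$$\Big(\nu\,g(Q^3)\sqrt{1-3/L}+o(1)\Big)\sqrt T\,.$$

On each outer segment $\mathcal I$ we compare with the best filler. These two segments have length at least $D$, and at most $T/L$ and $2T/L$ respectively. The vectors $\zeta_t$ are independent of $\hat f$. By (F3), conditional on $\hat f$, the best filler has expected gain
$$\big(g(N)/2+o(1)\big)\sqrt{|\mathcal I|}\ge(\beta-1)\sqrt{|\mathcal I|}\,.$$

Let $\kappa:=\sqrt{\frac32\ln\gamma}\ge1$, so that the coefficient in the lemma is $\beta+\kappa-1$. Combining the above bounds and using $n\le T$, the expectation in the lemma is at least
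$$\Big(\nu\,g(Q^3)\sqrt{1-3/L}-(\kappa-1)-\frac{(1+\sqrt2)\kappa}{\sqrt L}\Big)\sqrt T-o(\sqrt T)\,.$$
The bracket depends only on $\gamma$. As $\gamma\to\infty$ we have $\ln Q=\ln\gamma-\mathcal O(\ln\ln\gamma)$, so $g(Q^3)-2\kappa\to0$ by (F3). We also have $\nu\sqrt{1-3/L}=\frac12-\mathcal O(1/L)$ and $\kappa/\sqrt L\to0$. The bracket therefore tends to $1$. For all sufficiently large $\gamma$, and then all sufficiently large multiples $T$ of $LQ^2$, the expectation is positive.
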